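# A SHORT CONVERGENCE PROOF FOR AN INEXACT NONCONVEX BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hare, Sagastizábal and Solodov introduced a proximal bundle method with noise attenuation for minimizing a regular locally Lipschitz function over a convex compact set, when function values and subgradients carry bounded errors. We give a short proof of their three convergence theorems under the original assumptions, which include keeping the newest and the aggregate cut at consecutive null steps. Along such steps, the quantity in the noise test controls the displacement of the trial point, and the predicted decrease contracts up to a multiple of that displacement. We then deduce approximate criticality of cluster points. The original form of this last statement needs two corrections, and examples show that neither can be omitted.

Keywords: Bundle methods, inexact oracles, noise attenuation, null steps, Goldstein subdifferential.
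AMS subject classification: Primary, 90C26, 49J52; Secondary, 65K10.

## 1. INTRODUCTION

Our subject is the Inexact Proximal Bundle Method of Hare, Sagastizábal and Solodov [HSS12] for the problem

$$\min\{f(x):x\in C\}. \tag{1}$$

Here $C\subset\mathbb R^n$ is convex and compact, and $f$ is regular and locally Lipschitz but possibly nonconvex. Values and subgradients of $f$ come from an oracle whose errors are bounded and may persist forever.

The main result of [HSS12] says that, if the newest and the aggregate cut are kept at consecutive null steps, the criticality measure of the method is driven to zero, at least along a subsequence. It consists of Theorems 6.1, 6.2 and 6.4 there, one for each possible asymptotic behaviour. Corollary 6.5 there translates it into a statement about cluster points.

The hard case is an infinite tail of null steps. The classical analysis of this case has two halves [CL93], [HUL93, Ch. XV]. The first shows that the optimal values of the subproblems increase, so that consecutive trial points approach each other. The second evaluates the newest cut at the next trial point. With exact function values, the continuity of $f$ then finishes the argument; for recent versions see [HP16, Section 4], [LiaZ26, Lemmas 2 and 3] and [LinZ26, Proposition 4.1]. A different route, for exact convex oracles, derives a quadratic recursion for the proximal gap [Kiw00, DG23].

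Continuity cannot be used in that way when values are noisy, since the oracle may return very different values at nearby points. Noise attenuation goes back to Kiwiel [Kiw06], and a general theory for convex functions is in [OSL14]. In the spirit of [Kiw06], the proof in [HSS12] introduces a sequence of model errors and estimates it through differences of optimal values. This uses a uniform bound on the linearization errors (Proposition 3.1 there) and two identities for the subproblem (Proposition 6.3 there). The later article [HSS16] treats a different algorithm, based on convexification.

We keep the classical first half and shorten the second. In the notation of Section 2, consecutive null steps satisfy

$$\delta^{k+1}\le m\,\delta^k+L\,|x^{k+2}-x^{k+1}|,\qquad m<1 .$$

This one-line estimate is implicit in the analyses above. Our point is to read it as a *contraction* for the predicted decrease $\delta^k$. Then there is no model error to estimate, and no need to show that consecutive model values are close. Two further observations remove the bound on linearization errors. The noise test itself supplies the bound needed in the first half, and the diameter of the feasible set settles the case of infinitely many noise steps. The three theorems of [HSS12] follow in full, with no auxiliary proposition.

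Corollary 6.5 of [HSS12] cannot be proved as written, if its radius is the limiting bundle radius used in its proof. That proof treats a normal vector at the trial point as a normal vector at the center. We prove the inclusion with the normal cone at the correct point. For a feasible starting point, we recover the original inclusion after enlarging the radius to reach the trial point and taking a closure. Section 5.5 gives counterexamples when either change is omitted.

The rest of this section fixes the assumptions. Section 2 collects the bundle notation, Section 3 rewrites the noise test, and Section 4 recalls the algorithm. The proofs are in Section 5, followed by a few closing comments.

### 1.1. Notation and standing assumptions.

As in [HSS12], we assume that

$$\boxed{f:\mathbb R^n\to\mathbb R\text{ is regular and locally Lipschitz, and }C\ne\emptyset\text{ is convex and compact.}} \tag{2}$$

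We write $B_\varepsilon(x)$ for the closed ball, $\mathtt i_C$ for the indicator function of $C$, and $N_C$ for its normal cone. For a function $h$ finite at $z$, the set $\partial h(z)$ consists of the vectors $g$ with $h(y)\ge h(z)+\langle g,y-z\rangle+o(|y-z|)$. It is empty where $h=+\infty$. The definition gives

$$\partial f(z)+N_C(z)\subseteq\partial(f+\mathtt i_C)(z)\qquad(z\in C). \tag{3}$$

Under (2), the mapping $\partial f$ has nonempty convex values, is bounded on bounded sets, and has a closed graph [RW98, Chs. 8 and 9]. The Goldstein subdifferential [Gol77] is

$$\partial^G_\Delta h(x):=\operatorname{conv}\bigcup\{\partial h(z):z\in B_\Delta(x)\}.$$

### 1.2. The oracle.

At a point $x^j$ the oracle returns $f^j$ and $g^j$ with

$$|f^j-f(x^j)|\le\bar\sigma,\qquad g^j\in\partial f(x^j)+B_{\bar\varepsilon}(0).$$

All points generated by the method lie in the compact set $X:=C\cup\{x^1\}$, whose diameter we call $D$. Hence the values $f^j$ are bounded below, and $|g^j|\le L$ for some constant $L$.

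## 2. BUNDLE NOTATION

Each oracle call produces a cut $\ell^j(y):=f^j+\langle g^j,y-x^j\rangle$. At iteration $k$ the method holds a center $\hat x^k$ with oracle value $\hat f^k$, a parameter $t^k>0$, and a finite nonempty set $J^k$ of indices of past oracle calls. Its model is $\mathscr M^k:=\max_{j\in J^k}\ell^j$.

To accommodate aggregation, we also allow $\mathscr M^k$ to be a maximum of finitely many convex combinations of these cuts. In that case $J^k$ lists every cut that contributes.

The trial point is

$$x^{k+1}:=\arg\min_{y\in C}\Big\{\mathscr M^k(y)+\frac1{2t^k}|y-\hat x^k|^2\Big\}. \tag{4}$$

The optimality conditions of (4) provide a vector $b^k\in N_C(x^{k+1})$ and a convex combination $\mathtt M^k$ of the cuts $\ell^j$, $j\in J^k$, with gradient $G^k$, such that

$$\mathtt M^k(x^{k+1})=\mathscr M^k(x^{k+1}),\qquad d^k:=x^{k+1}-\hat x^k=-t^k(G^k+b^k). \tag{5}$$

The affine function $\mathtt M^k$ is the *aggregate cut*. The predicted decrease, aggregate error, criticality measure and bundle radius are, respectively,

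$$\begin{aligned}
\delta^k&:=\hat f^k-\mathscr M^k(x^{k+1}), &\qquad \mathtt E^k&:=\hat f^k-\mathtt M^k(\hat x^k)+\langle b^k,d^k\rangle,\\
V^k&:=|G^k+b^k|=|d^k|/t^k, & \Delta^k&:=\max_{j\in J^k}|x^j-\hat x^k|.
\end{aligned}$$

## 3. THE NOISE TEST

The method detects noise from the sign of $w^k:=\delta^k+\mathtt E^k$. By (5), we have $\mathtt E^k=\delta^k+\langle G^k+b^k,d^k\rangle=\delta^k-|d^k|^2/t^k$. Therefore

$$w^k=2\delta^k-\frac{|d^k|^2}{t^k}, \tag{6}$$

which is a form of [HSS12, (19)]. In particular,

$$w^k\ge0\quad\Longrightarrow\quad t^k(V^k)^2=\frac{|d^k|^2}{t^k}\le2\delta^k. \tag{7}$$

The error $\mathtt E^k$ will not appear again.

## 4. THE ALGORITHM

We state the method of [HSS12] without its stopping test, which is also removed in the asymptotic analysis there.

**Inexact Proximal Bundle Method.** Choose $m\in(0,1)$, $t^1\ge t_{\min}>0$ and $x^1\in\mathbb R^n$. Call the oracle at $x^1$, and put $\hat x^1=x^1$, $\hat f^1=f^1$, $J^1=\{1\}$. For $k=1,2,\dots$, solve (4) and take one of the following steps.

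- **Noise step.** If $w^k<0$, keep the center, its value and the bundle, and put $t^{k+1}=10t^k$.

If $w^k\ge0$, call the oracle at $x^{k+1}$ and continue as follows.

- **Serious step.** If $f^{k+1}\le\hat f^k-m\delta^k$, put $\hat x^{k+1}=x^{k+1}$ and $\hat f^{k+1}=f^{k+1}$. Choose $t^{k+1}\ge t_{\min}$ and a new bundle.
- **Null step.** If $f^{k+1}>\hat f^k-m\delta^k$, keep the center and its value, and choose a new bundle. If a noise step has occurred since the latest serious step (or since the start, if there has been none), put $t^{k+1}=t^k$. Otherwise choose $t^{k+1}\in[t_{\min},t^k]$.

The only requirement on the bundle, used from Section 5.3 on, is that of [HSS12, (25)–(26)]:

$$\boxed{\text{if steps }k\text{ and }k+1\text{ are null, then }\mathscr M^{k+1}\ge\max\{\ell^{k+1},\mathtt M^k\}\text{ on }C.} \tag{8}$$

## 5. ASYMPTOTIC ANALYSIS

Every run falls into exactly one of three cases, and to each we attach an infinite index set $K$.

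- *Case 1:* there are infinitely many serious steps, and $K$ is the set of these steps.
- *Case 2:* there are finitely many serious steps and infinitely many noise steps, and $K$ is the set of noise steps.
- *Case 3:* all steps from some index on are null, and $K$ is the set of all steps.

Theorems 5.1, 5.2 and 5.3 below contain Theorems 6.1, 6.2 and 6.4 of [HSS12], respectively.

### 5.1. Infinitely many serious steps.

**Theorem 5.1.** *Assume (2). In Case 1, $\delta^k\to0$ and $V^k\to0$ as $K\ni k\to\infty$.*

*Proof.* The value $\hat f^k$ is bounded below. It changes only at serious steps, where it drops by at least $m\delta^k$, and $\delta^k\ge0$ at these steps by (7). Hence $\sum_{k\in K}\delta^k<\infty$. By (7) again, $t_{\min}(V^k)^2\le2\delta^k\to0$ along $K$. □

### 5.2. Finitely many serious steps and infinitely many noise steps.

**Theorem 5.2.** *Assume (2). In Case 2, $V^k\to0$ along the whole sequence.*

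*Proof.* Take a noise step after which no serious step occurs. From then on, null steps leave $t^k$ unchanged and infinitely many noise steps multiply it by ten. Thus $t^k\to\infty$, and $V^k=|d^k|/t^k\le D/t^k\to0$. □

### 5.3. A tail of null steps.

**Theorem 5.3.** *Assume (2). Suppose that all steps $k\ge k_0$ are null, with center $\hat x$ and value $\hat f$, and that (8) holds for $k\ge k_0$. Then*

$$x^k\to\hat x,\qquad \mathscr M^k(x^{k+1})\to\hat f,\qquad V^k\to0 .$$

*Proof.* For $k\ge k_0$ we have $w^k\ge0$ and $t^{k+1}\le t^k$. Put $s^k:=x^{k+2}-x^{k+1}=d^{k+1}-d^k$. Since $\delta^{k+1}=\hat f-\mathscr M^{k+1}(x^{k+2})$, each cut in (8) gives an upper bound on $\delta^{k+1}$.

The newest cut and the null-step inequality give

$$\delta^{k+1}\le\hat f-f^{k+1}-\langle g^{k+1},s^k\rangle\le m\delta^k+L|s^k|. \tag{9}$$

The aggregate cut, together with (5) and $\langle b^k,s^k\rangle\le0$, gives

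$$\delta^{k+1}\le\delta^k-\langle G^k,s^k\rangle\le\delta^k+\langle d^k,s^k\rangle/t^k .$$

Inserting this in (6) and using $t^{k+1}\le t^k$, we get

$$w^{k+1}\le2\delta^k+\frac{2\langle d^k,s^k\rangle-|d^k+s^k|^2}{t^k}=w^k-\frac{|s^k|^2}{t^k}. \tag{10}$$

As $w^k\ge0$, summing (10) yields $\sum_{k\ge k_0}|s^k|^2\le t^{k_0}w^{k_0}$, so $s^k\to0$.

By (6) and (10), $0\le2\delta^k\le w^{k_0}+D^2/t_{\min}$. Hence $\limsup\delta^k$ is finite, and (9) shows that $\limsup\delta^k\le m\limsup\delta^k$. Thus $\delta^k\to0$, which means $\mathscr M^k(x^{k+1})\to\hat f$. Finally, (7) and $t_{\min}\le t^k\le t^{k_0}$ give $V^k\to0$ and $d^k\to0$. □

### 5.4. Cluster points.

The criticality condition [HSS12, (17)] for a point $\bar x$ and a radius $\bar\Delta$ is

$$0\in\partial^G_{\bar\Delta}(f+\mathtt i_C)(\bar x)+B_{\bar\varepsilon}(0). \tag{11}$$

If the radius may be chosen freely, (11) holds at every $\bar x\in X$: take $\bar\Delta=D$, so that the ball contains a solution of (1). The condition has content when $\bar\Delta$ is a cluster value of $\Delta^k$, as in [HSS12]. The corrected statement for that radius is the following.

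**Corollary 5.4.** *Assume (2) and (8). The bounded sequence $(\hat x^k,x^{k+1},\Delta^k)_{k\in K}$ has cluster points, and each cluster point $(\bar x,\bar y,\bar\Delta)$ has the following properties.*

(i) $0\in\partial^G_{\bar\Delta}f(\bar x)+N_C(\bar y)+B_{\bar\varepsilon}(0)$.

(ii) *If $\{t^k\}_{k\in K}$ is bounded, as it is in Case 3, then $\bar y=\bar x$.*

(iii) *Let $x^1\in C$ and $\rho:=\max\{\bar\Delta,|\bar y-\bar x|\}$. Then*
$$0\in\operatorname{cl}\partial^G_\rho(f+\mathtt i_C)(\bar x)+B_{\bar\varepsilon}(0).$$
*If in addition $\rho=0$ or $\bar y\in\operatorname{int}C$, then (11) holds as written.*

*Proof.* By the three theorems, $V^k\to0$ along $K$. Since $|d^k|=t^kV^k$, this proves (ii).

For (i), Carathéodory's theorem expresses $G^k$ as a convex combination of $n+1$ vectors $g^j$ with $j\in J^k$. Refine the subsequence defining the cluster point so that the weights, these vectors and their base points converge, say to $\lambda_i$, $g_i$ and $z_i$. Then $|z_i-\bar x|\le\bar\Delta$. Also $g_i\in\partial f(z_i)+B_{\bar\varepsilon}(0)$, because $\partial f$ has a closed graph. Hence

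$$G^k\to\gamma+r,\qquad\text{with}\quad\gamma\in\operatorname{conv}\bigcup_i\partial f(z_i)\quad\text{and}\quad|r|\le\bar\varepsilon .$$

Since $V^k\to0$, we have $b^k\to b:=-\gamma-r$. Since $b^k\in N_C(x^{k+1})$, we have $b\in N_C(\bar y)$. The equality $0=\gamma+b+r$ is (i).

For (iii), let $S:=\partial^G_\rho(f+\mathtt i_C)(\bar x)$ and pick $\gamma'\in\partial f(\bar y)$. The points $z_i$ and $\bar y$ lie in $C\cap B_\rho(\bar x)$. By (3), the convex set $S$ therefore contains $\gamma$ and $\gamma'+b/\theta$ for every $\theta\in(0,1)$. So it contains $(1-\theta)\gamma+\theta\gamma'+b$, and letting $\theta\to0$ gives $\gamma+b\in\operatorname{cl}S$.

If $\rho=0$, we may take $\gamma'=\gamma$, and no limit is needed. If $\bar y\in\operatorname{int}C$, then $b=0$, and $\gamma\in\partial^G_{\bar\Delta}(f+\mathtt i_C)(\bar x)$ by (3). □

### 5.5. Why the corrections are needed.

The two examples below play no part in the proofs above. Both keep all cuts, so that (8) holds. Both have $\bar\varepsilon=0$ and take $t^k=t_{\min}=1$ until a noise step occurs.

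**Example 5.5** (The radius must be enlarged). Let $f(x)=x$, $C=[-2,2]$, $x^1=1$ and $\bar\sigma=3$. Suppose that the oracle is exact at $1$ and $0$, but returns the value $2$ at $-1$.

The first step is serious, with $x^2=0$. The second is null, with $x^3=-1$. The model then becomes $y\mapsto y+3$, which is at least $1$ on $C$, while $\hat f^3=0$. Thus $\delta^k\le-1$ for $k\ge3$, and all these steps are noise steps by (6).

We obtain $\bar x=0$ and $\bar\Delta=1$. But $\partial^G_1(f+\mathtt i_C)(0)=\{1\}$, so (11) fails, even with a closure. The relevant normal vector is located at $\bar y=-2$.

**Example 5.6** (The closure must be taken). Let

$$f(u,v)=v+u(v-1)^2+u^3,\qquad C=[-2,2]\times[0,2],\qquad x^1=(0,1),$$

with an exact oracle. The first cut is $(u,v)\mapsto v$, and the first step is serious, with $x^2=(0,0)$. From then on the model is $\max\{v,u+v\}$, which the center minimizes over $C$. Every later step is therefore serious with $d^k=0$ and $\delta^k=0$. Hence $\bar x=\bar y=0$ and $\rho=\bar\Delta=1$.

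At points of $C\cap B_1(0)$, all normal vectors to $C$ have first coordinate zero. The first coordinate of $\nabla f$ is $(v-1)^2+3u^2$, which is positive except at $(0,1)$. At that point the only subgradient of $f+\mathtt i_C$ is $(0,1)$. No convex combination of these subgradients vanishes, so (11) fails.

## 6. CONCLUDING REMARKS

The null-step analysis has been reduced to the two inequalities (9) and (10), one for each cut required in (8). They also give more than convergence. Under the assumptions of Theorem 5.3, applying the triangle inequality in $\ell^2$ to finite sections of (9) yields

$$\Big(\sum_{k\ge k_0}(\delta^k)^2\Big)^{1/2}\le\frac{\delta^{k_0}+L\sqrt{t^{k_0}w^{k_0}}}{1-m}.$$

Theorems 5.1–5.3 use only two properties of the oracle: its values are bounded below and its slopes are bounded. The relation between the slopes and $\partial f$ matters only in Corollary 5.4. That corollary is informative when $\bar\Delta$ and $|\bar y-\bar x|$ are small. We make no claim that a particular bundle management rule achieves this.
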